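# The Minimax Price of Holding Out Data in Hyperparameter Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two questions about choosing among $L$ hyperparameters with $n$ samples. ① Can the deployed model match the guarantee that the best hyperparameter would enjoy if it were trained on all the data? ② How does the answer depend on the optimization tolerance $\rho$? Ram, Gray, Samulowitz and Bramble (2023) bound the excess risk of the retrained model using two Rademacher complexities: one at the reduced training size, and one for whichever class is selected. We show that partial retraining replaces both by the expected uniform deviation of the best class, at the full sample size and with leading constant one. The remainder is of cube-root order. Our main result is that no learning algorithm can improve this order. When the oracle's risk bound is at most $u$, the minimax remainder is of order $\min\{1,\,u^{2/3}(\log L/n)^{1/3}+\log L/n\}$. Against the worst $\rho$-approximate empirical risk minimizer of the best class, it is of order $\min\{1,\sqrt{\log L/(n\rho)}\}$. Both rates are sharp up to universal constants.

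## 1 Introduction

The excess risk of a learned model comes from the choice of a model class, the finiteness of the sample, and the inexactness of empirical risk minimization (ERM) [7]. Hyperparameter selection adds two further sources. Validation may favor the wrong class, and the validation samples are lost to training. Practitioners try to recover the second loss by retraining the selected class on all the data.

Ram et al. [20] analyze this pipeline for a bounded $\beta$-Lipschitz loss. Each class $\mathcal F_\lambda$ is fitted on $m$ samples to tolerance $\rho_{\rm in}$, a hyperparameter $\hat\lambda$ is chosen on $\mu$ other samples, and $\mathcal F_{\hat\lambda}$ is refitted on all $n$. Their Theorem 3.2 bounds the resulting excess risk, with probability $1-\delta$, by

$$
\min_\lambda\big\{\mathcal E_{\rm app}(\lambda)+8\beta\mathcal R_m(\mathcal F_\lambda)\big\}+8\beta\mathcal R_n(\mathcal F_{\hat\lambda})-\bar{\mathcal I}+\rho_{\rm in}+O\Big(\sqrt{\tfrac{\log(L/\delta)}{\min(m,\mu)}}\Big). \tag{1}
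$$

Here $\mathcal E_{\rm app}$ is the approximation risk, $\mathcal R$ is the Rademacher complexity, and $\bar{\mathcal I}$ is the drop in empirical risk due to retraining. Their Theorem 3.1, for the model before retraining, omits the second and third terms.

The oracle term in (1) uses only $m$ samples, and nothing controls the complexity of the selected class. So (1) does not tell us how much of the loss from holding out data can be recovered.

**Our contributions.** We answer two questions.

> **[Q1]** *How closely can a procedure match the full-sample guarantee of the best class?*

Theorem 3.1 gives a procedure whose bound has a single complexity term. That term belongs to the oracle class, is evaluated at $n$ samples, and is at most $2\beta\mathcal R_n(\mathcal F_\lambda)$. Theorem 3.2(a) shows that the accompanying cube-root remainder is unavoidable. No use of retraining, $k$-fold cross-validation, penalization or aggregation reduces it to the familiar $\sqrt{\log L/n}$.

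> **[Q2]** *What does it cost to compete with full-sample ERM at tolerance $\rho$?*

Theorem 3.2(b) shows that the cost is of order $\min\{1,\sqrt{\log L/(n\rho)}\}$. It vanishes exactly when $n\rho/\log L\to\infty$.

The upper bounds use classical tools. The main technical contribution is the construction behind the lower bounds.

**Outline.** Section 2 sets up the benchmarks and the procedure. Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. The proofs are in the appendix.

## 2 Decomposing the excess risk

We observe $n\ge2$ i.i.d. samples from a distribution $P$ on $\mathcal X\times\mathcal Y$. The bounded loss $\ell$ is rescaled to take values in $[0,1]$. There are $L\ge2$ classes $\mathcal F_\lambda$, $\lambda\in\Lambda$. As in [20], each has a risk minimizer $\bar f_\lambda$. We make the usual assumption that suprema over a class can be taken over a countable subclass.

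| Symbol | Meaning |
|---|---|
| $E(f)$ | true risk |
| $E_m(f)$, $E^v_\mu(f)$ | average loss on the first $m$, and on the last $\mu$, samples |
| $\mathcal E(f)$ | excess risk $E(f)-E(f^\star)$ over the Bayes predictor |
| $\mathcal E_{\rm app}(\lambda)$ | approximation risk $\mathcal E(\bar f_\lambda)$ |
| $\rho$-ERM on $m$ samples | any $f\in\mathcal F_\lambda$ with $E_m(f)\le\inf_{\mathcal F_\lambda}E_m+\rho$ |

### 2.1 Two full-sample benchmarks

Define

$$
U_n(\lambda)=\mathbb E\sup_{f\in\mathcal F_\lambda}\big(E(f)-E_n(f)\big),\qquad V_n(\lambda)=E(\bar f_\lambda)+U_n(\lambda).
$$

If $\lambda$ is fixed in advance, every $\rho$-ERM on all $n$ samples has expected risk at most $V_n(\lambda)+\rho$. This is the uniform convergence guarantee before any relaxation. For a $\beta$-Lipschitz loss, symmetrization and contraction give $U_n(\lambda)\le2\beta\mathcal R_n(\mathcal F_\lambda)$.

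The second benchmark is the best guarantee that holds for every solver meeting a given tolerance:

$$
W_n(\lambda,\rho)=\sup\{E(f): f\text{ is a }\rho\text{-ERM in }\mathcal F_\lambda\text{ on all }n\text{ samples}\}.
$$

Let $g\in\mathcal F_\lambda$ be trained with $\mu$ samples held out, and let $\hat g$ be the deployed model. In the spirit of the decompositions in [20],

$$
\mathcal E(\hat g)=\underbrace{E(\hat g)-E(g)}_{\text{selection}}+\underbrace{E(g)-V_n(\lambda)}_{\text{hold-in}}+\underbrace{\mathcal E_{\rm app}(\lambda)+U_n(\lambda)}_{\text{full-sample guarantee}} .
$$

Our bound on the first term decreases like $\mu^{-1/2}$. Our bound on the second increases like $U_n(\lambda)\mu/n$. The best $\mu$ therefore depends on the unknown $U_n(\lambda)$.

### 2.2 Partial retraining

We return the held-out data to training in stages. Fix $\delta\in(0,1)$. For $s=1,\dots,S$, where $S=\lfloor\log_2n\rfloor$, put

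$$
\mu_s=\lfloor n2^{-s}\rfloor,\qquad t_s=\log\frac{4Ls(s+1)}{\delta}.
$$

Let $g_{s,\lambda}$ be any $\rho_{\rm in}$-ERM in $\mathcal F_\lambda$ computed from the first $n-\mu_s$ samples. It may be warm-started from $g_{s-1,\lambda}$. Deploy the candidate $\hat g$ that minimizes

$$
\sqrt{E^v_{\mu_s}(g_{s,\lambda})}+\sqrt{2t_s/\mu_s} \tag{2}
$$

over $(s,\lambda)$. The procedure uses $S$ fits per class and computes no complexity measure.

## 3 Bounding the excess risk

**Theorem 3.1.** *Let $\rho_{\rm in}\in[0,1]$ and $\varepsilon=t_S/n$. With probability at least $1-\delta$, the following hold for all $\lambda\in\Lambda$. Writing $U=U_n(\lambda)$ and $V=V_n(\lambda)+\rho_{\rm in}$,*

$$
\mathcal E(\hat g)\le\mathcal E_{\rm app}(\lambda)+U+\rho_{\rm in}+100\,(VU\varepsilon)^{1/3}+34\sqrt{V\varepsilon}+144\,\varepsilon, \tag{3}
$$

$$
\mathcal E(\hat g)\le\mathcal E_{\rm app}(\lambda)+2U+\rho_{\rm in}+C\sqrt{\log(8L/\delta)/n}, \tag{4}
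$$

*where $C$ is universal. Moreover, for all $\rho\in(0,1]$,*

$$
E(\hat g)\le W_n(\lambda,\rho_{\rm in}+\rho)+12\sqrt{\varepsilon/\rho}. \tag{5}
$$

The proof is in Appendix A.1. These bounds do not involve the selected class or a reduced sample size, and they need no Lipschitz assumption. If $U\gg\sqrt\varepsilon$, the entire estimation term in (3) is $(1+o(1))U$.

Apart from the constant multiplying $\sqrt{\log(L/\delta)/n}$, inequality (4) is at least as strong as Theorem 3.1 of [20] at every split. The negative term $-\bar{\mathcal I}$ in (1) does not reverse the comparison. Appendix A.5 shows that, with high probability, (1) is still at least $\min_\lambda\{\mathcal E_{\rm app}(\lambda)+2U_n(\lambda)\}$ plus a term of that same order.

We next ask whether the cube root in (3) is necessary. A *learner* is any map, possibly randomized, from $n$ samples to a predictor $\hat f$. It knows the loss and the classes, has unlimited computation, and may predict outside the classes. Define

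$$
\Pi_V(n,L,u)=\sup_{\ell,(\mathcal F_\lambda)}\ \inf_{\hat f}\ \sup_{P:\ \min_\lambda V_n(\lambda)\le u}\Big\{\mathbb E\,E(\hat f)-\min_\lambda V_n(\lambda)\Big\},
$$

$$
\Pi_W(n,L,\rho)=\sup_{\ell,(\mathcal F_\lambda)}\ \inf_{\hat f}\ \sup_{P}\Big\{\mathbb E\,E(\hat f)-\min_\lambda\mathbb E\,W_n(\lambda,\rho)\Big\}.
$$

The outer suprema run over all spaces, losses and families of $L$ classes as in Section 2. The symbol $\asymp$ denotes equality up to universal constant factors.

**Theorem 3.2.** *For all $n,L\ge2$, $u\in[0,1]$ and $\rho\in(0,1]$,*

$$
\text{(a)}\quad \Pi_V(n,L,u)\asymp\min\Big\{1,\ u^{2/3}\Big(\frac{\log L}{n}\Big)^{1/3}+\frac{\log L}{n}\Big\},
$$

$$
\text{(b)}\quad \Pi_W(n,L,\rho)\asymp\min\Big\{1,\ \sqrt{\frac{\log L}{n\rho}}\Big\}.
$$

*Each upper bound is attained by a single hold-out split without retraining. The lower bounds hold for finite classes, noiseless labels in $\{\pm1\}$, and the loss $|y-\hat y|/2$ on $[-1,1]$. Part (a) remains true if $U_n$ is replaced by the two-sided deviation $\bar U_n(\lambda)=\mathbb E\sup_{f\in\mathcal F_\lambda}|E(f)-E_n(f)|$.*

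The proof is in Appendices A.2 and A.3. Both benchmarks are pessimistic, since they bound the risk of *every* approximate ERM in a fixed class. The lower bound therefore cannot rely on an unusually good training algorithm. It needs a class in which all near-minimizers beat anything that a learner can achieve without knowing which class it is.

Our procedure always keeps some data in reserve. The next statement shows that its guarantees cannot be obtained by choosing among fully retrained models.

**Proposition 3.3.** *For every $n$ and $\eta>0$ there are two finite classes of binary classifiers, with exact ERM solvers $\hat f_{n,0}$ and $\hat f_{n,1}$, that have the following property under the 0–1 loss. For every selection rule $\hat\lambda$ there is a distribution under which all members of one class have risk at most $\eta$, yet $\mathbb E\,E(\hat f_{n,\hat\lambda})\ge\frac12-\eta$.*

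The proof is in Appendix A.4.

### 3.1 Data-driven choices

For **Q1**, suppose the oracle's risk bound is at most $u$. The proof of Theorem 3.2 shows that holding out a fraction $\min\{\frac12,(\log L/(nu))^{1/3}\}$ of the data is rate optimal.

For **Q2**, suppose the target is full-sample ERM at tolerance $\rho\ge2/n$. It is rate optimal to hold out $\lfloor n\rho/2\rfloor$ samples and use $\rho_{\rm in}=\rho/2$. The selected model is then already a $\rho$-ERM on all the data.

For sufficiently small $\rho_{\rm in}$, rule (2) attains both rates simultaneously, with high probability and without knowing $u$ or $\rho$. The cost is that $\log L$ becomes $t_S=O(\log(L/\delta)+\log\log(2n))$.

## 4 Related work

The closest work is that of Ram et al. [20], from which we take the setting and the notion of hold-in risk. Oracle inequalities for hold-out, cross-validation and their aggregated versions typically compare with models trained on the reduced sample [8, 16, 17, 22]. Lecué and Mitchell [14] also treat the retrained estimator, under additional assumptions. Kearns [12] optimizes an upper bound over the split, and the balance that produces a cube root goes back to that analysis. Theorem 3.2 shows that this balance constrains all learners.

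Rademacher and discrepancy penalties [5, 13] give full-sample oracle inequalities with a square-root remainder, but with a symmetrized upper bound in place of $U_n$. Theorem 3.2(a) shows that no penalty achieves both $U_n$ itself and that remainder in general. Leading constants tending to one are known in structured problems such as least-squares density estimation [2]. Agarwal et al. [1] study model selection under a computational budget.

Among lower bounds, Nachum et al. [18, 19] study the accuracy of $k$-fold cross-validation as an estimate of risk. In [18] they use linear functions over finite fields to produce abrupt changes in risk, an idea related to Proposition 3.3. Luo and Barber [15] prove limits on black-box tests of algorithm performance. Our lower bounds concern the risk of the deployed predictor, and allow full access to the classes.

Our construction combines Shamir's secret sharing [21], planted noisy parity constraints (see [10]), and the second-moment method for mixtures [11]. Secret sharing has been used for other learning lower bounds, for example in [3]. The reweighting in Lemma A.2 is a standard localization device [4, 17].

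## 5 Conclusions

Partial retraining achieves the full-sample guarantee of the best class up to a cube-root remainder, and no learner does better in the worst case. The price of competing with $\rho$-approximate ERM is likewise determined up to constants.

We have not optimized the constants, and the hard classes are artificial and very large. Theorem 3.2(a) shows that the term $(VU\varepsilon)^{1/3}$ is needed when $U$ and $V$ are comparable, up to the confidence and iterated-logarithm terms in $\varepsilon$. We leave open the sharp rate when $U\ll V$, and the rate for binary-valued classes under the 0–1 loss.

## Appendix A: Detailed proofs

We use two standard concentration results.

**Chernoff and Bernstein bounds [6].** Let $\hat e$ be the average of $m$ i.i.d. $[0,1]$-valued variables with mean $e$. Each of the inequalities

$$
\hat e\ge e-\sqrt{2et/m},\qquad \hat e\le e+\sqrt{2et/m}+t/(3m)
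$$

holds with probability at least $1-\exp(-t)$. They imply, respectively,

$$
\sqrt e\le\sqrt{\hat e}+\sqrt{2t/m},\qquad \sqrt{\hat e}\le\sqrt e+\sqrt{t/(2m)}. \tag{6}
$$

**Bousquet's inequality [9].** Let $Z$ be the supremum of $m$-sample averages over a countable class of centered functions, each bounded by $1$ in absolute value and with variance at most $r$. With probability at least $1-\exp(-t)$,

$$
Z\le\mathbb EZ+\sqrt{2t(r+2\mathbb EZ)/m}+t/(3m).
$$

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $m=n-\mu\ge1$. Then $U_m(\lambda)\le\frac nmU_n(\lambda)$. Also, every $\rho$-ERM on the first $m$ samples is a $(\rho+\mu/n)$-ERM on all $n$.*

*Proof.* Condition on the first $m$ samples in $\sup_f\sum_{i\le n}\big(E(f)-\ell(y_i,f(x_i))\big)$. The other summands are centered, so Jensen's inequality gives $nU_n\ge mU_m$. The second claim follows from $E_n=\frac mnE_m+\frac\mu nE^v_\mu$ and $0\le E_\mu^v\le1$. ∎

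**Lemma A.2.** *Let $t\ge1$. With probability at least $1-2\exp(-t)$, every $\rho$-ERM $g\in\mathcal F_\lambda$ on $m$ samples satisfies*

$$
\sqrt{E(g)}\le\sqrt{V_m(\lambda)+\rho}+3\sqrt{t/m}.
$$

*Proof.* Put $v=V_m(\lambda)+\rho$, $a=\sqrt{t/m}$ and $r=(\sqrt v+3a)^2$. Define

$$
\Phi=\sup_f\big(E(f)-E_m(f)\big),\qquad Z=\sup_f\frac{r}{\max\{r,E(f)\}}\big(E(f)-E_m(f)\big).
$$

The loss of $f$ has variance at most $E(f)$, so the functions defining $Z$ have variance at most $r$. Moreover $Z\le\Phi_+$ and $\Phi_-\le(E_m(\bar f_\lambda)-E(\bar f_\lambda))_+$. Hence

$$
\mathbb EZ\le U_m(\lambda)+\tfrac12\sqrt{E(\bar f_\lambda)/m}\le U_m(\lambda)+\tfrac12a\sqrt v\le r.
$$

Apply Bousquet's inequality to $Z$ and Bernstein's to $E_m(\bar f_\lambda)$. With the stated probability,

$$
E_m(\bar f_\lambda)+\rho+Z\le v+(\sqrt2+\tfrac12)a\sqrt v+a\sqrt{6r}+\tfrac23a^2\le v+5a\sqrt v+8.1a^2<r.
$$

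If $E(g)>r$, then $Z\ge r-E_m(g)\ge r-E_m(\bar f_\lambda)-\rho$, a contradiction. ∎

*Proof of the theorem.* For each $(s,\lambda)$, apply Lemma A.2 to the training samples and both parts of (6) to the validation samples, with $t=t_s$. The total failure probability is at most $\sum_s4L\exp(-t_s)\le\delta$.

On the remaining event, the score (2) of each candidate lies between $\sqrt{E(g_{s,\lambda})}$ and $\sqrt{E(g_{s,\lambda})}+3\sqrt{t_s/\mu_s}$. Thus, for all $(s,\lambda)$,

$$
\sqrt{E(\hat g)}\le\sqrt{E(g_{s,\lambda})}+3\sqrt{t_s/\mu_s}. \tag{7}
$$

Write $z=2^{-s}$. Then $nz/2\le\mu_s\le n-\mu_s$ and $n/(n-\mu_s)\le1+2z$. The two lemmas give

$$
\sqrt{E(\hat g)}\le\sqrt{V+2zU}+6\sqrt{2t_s/(nz)}.
$$

Squaring and using $2zU\le V$,

$$
E(\hat g)\le V+2zU+24\sqrt{\frac{Vt_s}{nz}}+\frac{72\,t_s}{nz}. \tag{8}
$$

The choice $s=1$ gives (4), which is trivial when $t_1>n$.

For (3), bound $t_s/n$ by $\varepsilon$. Put $\Delta=(VU\varepsilon)^{1/3}$ and $z^*=\Delta/U$. If $U=0$ or $z^*\ge\frac12$, take $z=\frac12$ and note that $U\le2\Delta$. Otherwise $\frac12>z^*\ge\varepsilon^{1/3}\ge1/n$, so some grid value $z$ lies in $[z^*,2z^*]$. For this value,

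$$
zU\le2\Delta,\qquad \sqrt{V\varepsilon/z}\le\Delta,\qquad \varepsilon/z\le\Delta^2/V\le\Delta.
$$

Then (8) gives $E(\hat g)\le V+100\Delta$. Subtracting $E(f^\star)$ proves (3).

Inequality (5) is trivial if $\rho<2/n$. Otherwise choose a grid value $z\in[\rho/2,\rho]$, so that $n\rho/4\le\mu_s\le n\rho$. Lemma A.1 gives $E(g_{s,\lambda})\le W_n(\lambda,\rho_{\rm in}+\rho)$. Since risks are at most $1$, (7) gives

$$
E(\hat g)-E(g_{s,\lambda})\le6\sqrt{t_s/\mu_s}\le12\sqrt{\varepsilon/\rho}. \qquad ∎
$$

### A.2 The hard instance

In this section labels lie in $\{\pm1\}$, predictions lie in $[-1,1]$, and $\ell(y,\hat y)=|y-\hat y|/2=(1-y\hat y)/2$.

**Lemma A.3.** *Let $k\ge1$ and $L\ge2$ be integers, let $h\ge0$, and let*

$$
0<\gamma\le\min\Big\{1,\ \tfrac1{100}\sqrt{\log L/(h+2)}\Big\}.
$$

*There are a finite input space, $L$ finite classes, and a random pair $(\lambda^*,Q)$, consisting of an index and a distribution, with the following properties. Risks are taken under $Q$.*

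1. *For every value of the pair, some $f^\circ\in\mathcal F_{\lambda^*}$ has zero risk. Every other $f\in\mathcal F_{\lambda^*}$ satisfies $|E(f)-\frac12|\le\gamma/2$.*
2. *For every value of the pair and every $N\le k$, a sample of size $N$ satisfies the following with probability at least $1-\gamma/400$, simultaneously for all $f\in\mathcal F_{\lambda^*}\setminus\{f^\circ\}$.*
   - *If $f$ has loss below $\frac14$ on at least $k-h$ sample points, then $E(f)\le\frac12-\frac\gamma{20}$.*
   - *If $4(h+2)\le k+2$ and $f$ has loss above $\frac34$ on at least $k-h$ sample points, then $E(f)\ge\frac12+\frac\gamma{20}$.*
3. *Every learner given at most $k$ samples from $Q$ has expected risk at least $\frac12-\frac\gamma{40}$, on average over the pair.*

The idea is as follows. Each sample carries a key, and a model can fit that sample only by storing its key. Each group of $j$ samples jointly reveals one slightly biased coin. A model that stores about $k$ keys can read about $\binom k{j-1}$ coins at a new input, which is enough for an advantage of order $\gamma$. The training sample reveals only $\binom kj$ coins per class, which is too few to identify the class that reads the biased ones.

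*Proof.* **Step 1: parameters.** Put $r=k+2$ and $K=\lfloor L/2\rfloor$. Let $j-1$ be the largest positive odd integer not exceeding $r/(4(h+2))$. If there is none, let $j=1$. In both cases

$$
j\le k,\qquad \frac{(j-1)(h+2)}{r}\le\frac14,\qquad \frac kj\le6(h+2). \tag{9}
$$

Set

$$
D=\binom r{j-1},\qquad \alpha=D^{-1/2},\qquad b=\frac{\tan(\gamma/D)}{\tan\alpha},\qquad \eta=\frac\gamma{1000}.
$$

Convexity of the tangent on $[0,1]$ gives $b\le\gamma/\sqrt D\le1$.

We will choose a large integer $d$ with $r^2/d\le\eta$, then set $\tau=\eta/d$, and finally choose a large prime $q>2^d$. We view $[d]$ as a subset of $\mathbb F_q$ and fix an injection $\iota:\{\pm1\}^d\to\mathbb F_q$. For $\theta=(c,\mathbf y)\in\mathbb F_q^r\times\{\pm1\}^d$, define

$$
p_\theta(X)=c_0+c_1X+\dots+c_{r-1}X^{r-1}+\iota(\mathbf y)X^r .
$$

For distinct $\theta$ and $\theta'$, the polynomials agree at no more than $r$ points.

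**Step 2: the distributions.** Draw $\lambda^*=(a^*,\sigma^*)\in[K]\times\{\pm1\}$ and $\theta=(c,\mathbf y)$ uniformly and independently.

Next, independently for each $a\in[K]$ and each $j$-subset $J\subset[d]$, draw signs $(v_l(a,J))_{l\in J}$. Their density with respect to the uniform law is

$$
1+\mathbf 1\{a=a^*\}\,\sigma^*b\prod_{l\in J}y_l\,v_l(a,J). \tag{10}
$$

Any proper subvector of such a block is uniform. The signs

$$
\xi_J=\sigma^*\prod_{l\in J}y_l\,v_l(a^*,J)
$$

are i.i.d. with mean $b$. Write $v_l=(v_l(a,J))_{a,\,J\ni l}$, and let $\mathcal V_l$ be the set of all sign vectors with this index set.

These draws determine $Q$. To sample from $Q$, pick $i\in[d]$ uniformly and return the label $y_i$ with the input

$$
x=\big(i,\ p_\theta(i),\ v_i,\ (\Gamma_l)_{l\in[d]}\big).
$$

The tables $\Gamma_l:\mathbb F_q\to\mathcal V_l\cup\{\perp\}$ are drawn afresh for each sample. Each has one planted entry, $\Gamma_l(p_\theta(l))=v_l$. All other entries are independent *noise*: they equal $\perp$ with probability $1-\tau$, and are otherwise uniform on $\mathcal V_l$. The input space is the finite set of all tuples of this format.

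**Step 3: the classes.** For $\lambda=(a,\sigma)$, let $\mathcal F_\lambda$ consist of the functions $f_{\lambda,\theta'}$, with $\theta'=(c',\mathbf y')$ arbitrary, defined as follows on an input $(i,z,w,(\Gamma_l))$.

If $p_{\theta'}(i)=z$, output $y_i'$. Otherwise put $w_l=\Gamma_l(p_{\theta'}(l))$ and $T=\{l\ne i:w_l\ne\perp\}$, and output

$$
\frac12\sin\Big(\alpha\sigma\sum_{I\subset T,\ |I|=j-1}w(a,I\cup\{i\})\prod_{l\in I}y_l'\,w_l(a,I\cup\{i\})\Big). \tag{11}
$$

If $L$ is odd, repeat one class. The classes do not depend on the draws in Step 2. The function $f^\circ=f_{\lambda^*,\theta}$ has zero risk.

**Step 4: properties 1 and 2.** For $A\subset[d]$ with $|A|\le r$, signs $e\in\{\pm1\}^A$, and $i\notin A$, define

$$
Z_i(A,e)=\sin\Big(\alpha\sum_{I\subset A,\ |I|=j-1}\xi_{I\cup\{i\}}\prod_{l\in I}e_l\Big).
$$

Let $D_\pm$ count the sets $I$ in this sum with $\prod_{l\in I}e_l=\pm1$. Then $D_++D_-\le D$. By the choice of $b$,

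$$
\mathbb E\exp(\mathrm i\alpha\xi_J)=\cos\alpha+\mathrm ib\sin\alpha=R\exp(\mathrm i\gamma/D)
$$

for some $R\in[\cos\alpha,1]$. Therefore

$$
\zeta(A,e):=\mathbb EZ_i(A,e)=R^{D_++D_-}\sin\Big(\gamma\,\frac{D_+-D_-}{D}\Big),\qquad R^{D}\ge\Big(1-\frac1{2D}\Big)^D\ge\frac12. \tag{12}
$$

For fixed $(A,e)$, the variables $Z_i(A,e)$, $i\notin A$, involve disjoint sets of coins and are independent. Call the draw *regular* if, for every $(A,e)$, their average is within $\eta$ of $\zeta(A,e)$. By Hoeffding's inequality, regularity fails with probability at most

$$
2(2d+1)^r\exp\big(-(d-r)\eta^2/2\big).
$$

Choose $d$ large enough that this is at most $\eta$. The random pair in the lemma is the pair from Step 2, conditioned on regularity.

Fix a regular draw and $f=f_{\lambda^*,\theta'}$ with $\theta'\ne\theta$. Put

$$
A=\{l\in[d]:p_{\theta'}(l)=p_\theta(l)\},\qquad e_l=y_ly_l'.
$$

Then $|A|\le r$. Consider a fresh sample with index $i\notin A$. With probability at least $1-d\tau$, all noise entries read by $f$ equal $\perp$. In that case $T=A$ and $y_if(x)=Z_i(A,e)/2$. It follows that

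$$
\Big|E(f)-\frac12+\frac{\zeta(A,e)}4\Big|\le\frac\eta4+\frac rd+d\tau\le3\eta. \tag{13}
$$

Since $|\zeta|\le\gamma$, property 1 follows.

A sample of size $N\le k$ has distinct indices with probability at least $1-\eta$. Assume this event. The output (11) always has loss in $[\frac14,\frac34]$. So loss below $\frac14$ at index $i$ forces $i\in A$ and $e_i=1$.

If this occurs at least $k-h=r-(h+2)$ times, embed $A$ in a set of size $r$. At most $h+2$ elements of that set lie outside $\{l\in A:e_l=1\}$. By (9), a uniform $(j-1)$-subset avoids them with probability at least $\frac34$. Hence $D_+\ge3D/4$ and $D_-\le D/4$. By (12),

$$
\zeta(A,e)\ge\tfrac12\sin(\gamma/2)\ge0.23\gamma,
$$

and (13) gives $E(f)\le\frac12-\frac\gamma{20}$.

Likewise, loss above $\frac34$ forces $i\in A$ and $e_i=-1$. When $4(h+2)\le r$, the number $j-1$ is odd, and the same count gives $D_-\ge3D/4$. Then $\zeta\le-0.23\gamma$ and $E(f)\ge\frac12+\frac\gamma{20}$. This proves property 2.

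**Step 5: the tables of unseen indices reveal almost nothing.** For property 3, we may assume that the learner has exactly $k$ samples. Add a test sample $(x_0,y_{i_0})$. The expected risk is

$$
\tfrac12-\tfrac12\,\mathbb E[y_{i_0}\hat f(x_0)].
$$

We modify the experiment in three ways, each of which changes the expected risk by at most $\eta$.

First, we drop the conditioning on regularity. Second, we condition on the $k+1$ indices being distinct. Fix these indices and call their set $O$. Third, in all $k+1$ inputs, we replace the tables $\Gamma_l$ with $l\notin O$ by tables of pure noise.

To justify the third change, note that the keys $(p_\theta(l))_{l\in O}$ are uniform and independent of $(\lambda^*,\mathbf y,v)$. Condition on all of these variables. Since $|O|=r-1$, the polynomial has the form

$$
p_\theta(X)=p^0(X)+\omega\prod_{l\in O}(X-l),
$$

where $p^0$ is fixed and $\omega$ is uniform on $\mathbb F_q$. For each $l\notin O$, the map $\omega\mapsto p_\theta(l)$ is a bijection.

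The likelihood ratio of the replaced tables with respect to pure noise is thus an average of $q$ terms, one for each $\omega$. Each term is the product, over these tables, of

$$
\frac{|\mathcal V_l|}{\tau}\,\mathbf 1\{\Gamma_l(p_\theta(l))=v_l\}.
$$

Under pure noise the terms have mean one. They are independent because they involve disjoint entries. They are bounded by a number $C_0$ that does not depend on $q$. The total variation distance is therefore at most $\frac12\sqrt{C_0/q}$, which is at most $\eta$ for large $q$. The tables with $l\in O$ are conditionally independent of the replaced ones, so the same bound holds for the whole experiment.

**Step 6: the visible coins reveal too little.** In the modified experiment, the training sample and test input can be generated from

$$
\Omega=\big((v_l)_{l\in O},\ (y_l)_{l\in O\setminus\{i_0\}}\big)
$$

using randomness independent of $(\Omega,y_{i_0})$. Let $\Psi_y$ be the density of $\Omega$ given $y_{i_0}=y$, with respect to the uniform law. With norms taken under that law,

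$$
\mathbb E[y_{i_0}\hat f(x_0)]\le\tfrac12\|\Psi_+-\Psi_-\|_2 .
$$

For $J\subset O$, put

$$
\chi_{a,J}=\prod_{l\in J}v_l(a,J)\prod_{l\in J\setminus\{i_0\}}y_l .
$$

Under the uniform law these are independent uniform signs. Blocks with $J\not\subset O$ are only partly observed and contribute density one. So (10) gives

$$
\Psi_y=\frac1{2K}\sum_{a,\sigma}\ \prod_{J\not\ni i_0}(1+\sigma b\chi_{a,J})\prod_{J\ni i_0}(1+y\sigma b\chi_{a,J}),
$$

where $J$ ranges over the $j$-subsets of $O$. The two products have $M=\binom kj$ and $M'=\binom k{j-1}$ factors.

It follows that $\Psi_+-\Psi_-=\frac1{2K}\sum_aG_aG_a'$, where

$$
G_a=\prod_{J\not\ni i_0}(1+b\chi_{a,J})-\prod_{J\not\ni i_0}(1-b\chi_{a,J})
$$

and $G_a'$ is the same expression over $J\ni i_0$. These $2K$ variables are independent and centered. Expanding the products,

$$
\|G_a\|_2^2=4\sum_{s\text{ odd}}\binom Msb^{2s}\le4\sinh(Mb^2),
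$$

and likewise $\|G_a'\|_2^2\le4\sinh(M'b^2)$. Hence

$$
\mathbb E[y_{i_0}\hat f(x_0)]\le\sqrt{\sinh(Mb^2)\sinh(M'b^2)/K}. \tag{14}
$$

Since $M'\le D$, we have $M'b^2\le\gamma^2\le1$, so $\sinh(M'b^2)\le1.18\gamma^2$.

Also $M\le Dk/j$. Using (9) and $\log L\le2\log(2K)$,

$$
Mb^2\le6(h+2)\gamma^2\le0.0012\log(2K).
$$

By convexity, $\sinh(Mb^2)\le0.0012\sinh(\log 2K)\le0.0012K$.

The right side of (14) is therefore at most $0.038\gamma$. Undoing the three modifications, the expected risk is at least $\frac12-0.019\gamma-3\eta\ge\frac12-\frac\gamma{40}$. ∎

### A.3 Proof of Theorem 3.2

Write $\varepsilon_0=\log L/n$. Both prices are trivially at most $1$.

**Upper bound in (a).** Assume $\varepsilon_0\le1$. Use ordinary hold-out with

$$
\rho_{\rm in}=\varepsilon_0,\qquad \mu=\lfloor nz\rfloor,\qquad z=\min\{\tfrac12,(\varepsilon_0/u)^{1/3}\},
$$

taking $z=\frac12$ if $u=0$. Note that $nz\ge1$.

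With a single split, minimizing (2) is the same as minimizing validation error. So the proof of (8) applies with $t=\log(4L/\delta)$, and the procedure does not depend on $\delta$. For the minimizer of $V_n$, we have $U\le u$ and $V\le u+\varepsilon_0$. Integrating (8) over $\delta$ bounds the price by a universal constant times

$$
\varepsilon_0+zu+\sqrt{(u+\varepsilon_0)\varepsilon_0/z}+\varepsilon_0/z=O\big(u^{2/3}\varepsilon_0^{1/3}+\varepsilon_0\big).
$$

Since $\bar U_n\ge U_n$, this also covers the two-sided benchmark.

**Upper bound in (b).** If $n\rho<2$, the trivial bound suffices. Otherwise use hold-out with $\mu=\lfloor n\rho/2\rfloor\ge n\rho/4$ and $\rho_{\rm in}=\rho/2$. By Lemma A.1, the candidates satisfy $E(g_\lambda)\le W_n(\lambda,\rho)$.

Let $g^*$ be the candidate with the least risk. Then

$$
E(\hat g)-E(g^*)\le\max_\lambda(E-E_\mu^v)(g_\lambda)+(E_\mu^v-E)(g^*).
$$

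Given the training samples, the last term is centered. By Hoeffding's lemma, the maximum has mean at most $\sqrt{\log L/(2\mu)}\le\sqrt{2\log L/(n\rho)}$.

**Lower bound in (b).** Apply Lemma A.3 with $k=n$, $h=4n\rho$, and the largest permitted $\gamma$. Since $E_n(f^\circ)=0$, a $\rho$-ERM in $\mathcal F_{\lambda^*}$ has loss at least $\frac14$ on at most $h$ points. By property 2, for every value of the pair,

$$
\mathbb E\,W_n(\lambda^*,\rho)\le\tfrac12-\tfrac\gamma{20}+\tfrac\gamma{400}.
$$

By property 3, each learner exceeds this by at least $\gamma/50$ for some $Q$. Finally,

$$
\gamma=\min\Big\{1,\tfrac1{100}\sqrt{\log L/(4n\rho+2)}\Big\}\asymp\min\Big\{1,\sqrt{\log L/(n\rho)}\Big\}.
$$

**Lower bound in (a).** It suffices to treat the larger benchmark, defined with $\bar U_n$.

*The term $\log L/n$.* This is the standard unseen-point argument. Take $k_0=\lfloor\log_2L\rfloor$ points, each of mass $1/\max\{k_0,2n\}$, with independent uniform labels. Put the remaining mass on a point with a known label. Use one singleton class for each labeling, repeating classes to reach $L$.

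The benchmark is zero. Each of the $k_0$ points is unseen with probability at least $\frac12$, and the expected loss on an unseen point is $\frac12$. The price is thus at least $\frac14\min\{1,k_0/(2n)\}$. This settles the case $u=0$.

*The cube-root term.* For $u>0$, put

$$
\nu=nu,\qquad \gamma=\tfrac1{50}(\log L/\nu)^{1/3},\qquad k=\lceil(1+\gamma)\nu\rceil,\qquad h=5\gamma\nu+1.
$$

Let $\gamma_0$ be a small universal constant. If $\gamma>\gamma_0$, then $u=O(\varepsilon_0)$ and the previous bound suffices. So assume $\gamma\le\gamma_0$. Since $\gamma^3\nu=\log L/50^3\ge\log2/50^3$, a small enough $\gamma_0$ ensures

$$
\gamma^2(h+2)=5\gamma^3\nu+3\gamma^2\le10^{-4}\log L,\qquad 4(h+2)\le k+2,
$$

$$
2\exp(-\gamma^2\nu/3)\le\gamma/400,\qquad \nu^{-1/2}\le\gamma/400 .
$$

Take the instance of Lemma A.3. Add a dummy point with label $+1$, at which all functions in the classes predict $+1$. Let $P$ draw from $Q$ with probability $u$ and return the dummy point otherwise. Then $E(f)=uE_Q(f)$ for every $f$ in the classes, where $E_Q$ is the risk under $Q$.

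Let $N\sim\mathrm{Bin}(n,u)$ count the samples drawn from $Q$. Chernoff's bound and the variance bound give

$$
\mathbb P(|N-\nu|>\gamma\nu)\le\gamma/400,\qquad \mathbb E|N/n-u|\le u\gamma/400 .
$$

Consider the event that $|N-\nu|\le\gamma\nu$ and that property 2 holds for these $N$ samples. It has probability at least $1-2\gamma/400$. On this event, each $f\in\mathcal F_{\lambda^*}\setminus\{f^\circ\}$ falls into one of two cases.

- At least $k-h$ of the $N$ samples have loss below $\frac14$. Then $E(f)\le u(\frac12-\frac\gamma{20})$.
- More than $N-k+h\ge3\gamma\nu$ of them have loss at least $\frac14$. Then $E_n(f)\ge\frac34\gamma u$, while $E(f)\le u(\frac12+\frac\gamma2)$ by property 1.

In both cases $E(f)-E_n(f)\le u(\frac12-\frac\gamma{20})$.

Now repeat this argument with $1-\ell$ in place of $\ell$ on the samples from $Q$, using the second half of property 2. This gives

$$
E_n(f)-E(f)\le u\big(\tfrac12-\tfrac\gamma{20}\big)+(N/n-u).
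$$

The function $f^\circ$ has zero deviation. Off the event, every absolute deviation is at most $u+|N/n-u|$. Consequently, for every value of the pair,

$$
E(\bar f_{\lambda^*})+\bar U_n(\lambda^*)\le u\Big(\frac12-\frac\gamma{20}+\frac{3\gamma}{400}\Big)\le u. \tag{15}
$$

Given the positions of the dummy points, any learner acts as a learner with $N$ samples from $Q$. When $N\le k$, property 3 applies. Its risk, averaged over the pair, is therefore at least

$$
u\Big(1-\frac\gamma{400}\Big)\Big(\frac12-\frac\gamma{40}\Big)\ge u\Big(\frac12-\frac{11\gamma}{400}\Big).
$$

Comparing with (15), some $P$ gives a gap of at least

$$
\frac{u\gamma}{100}=\frac1{5000}\,u^{2/3}\Big(\frac{\log L}n\Big)^{1/3}. \qquad ∎
$$

### A.4 Proof of Proposition 3.3

Let $q$ be a large prime and $\mathcal X=\mathbb F_q^2$. For $\lambda\in\{0,1\}$, let $\mathcal P_\lambda$ be the set of polynomials $\lambda X^n+p(X)$ with $\deg p<n$. Let $\mathcal F_\lambda$ consist of the indicators of all subsets of graphs of polynomials in $\mathcal P_\lambda$.

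Suppose all sample labels are $0$ and the $n$ inputs have distinct first coordinates. Then the solver for $\lambda$ finds the unique interpolating polynomial in $\mathcal P_\lambda$, and returns the indicator of its graph with the sample points removed. This is an exact ERM. On other samples, the solver returns any exact ERM.

Draw $\lambda^*\in\{0,1\}$ uniformly, and then a uniform polynomial in $\mathcal P_{\lambda^*}$. Let $P$ be uniform on its graph, with all labels $0$. Every member of $\mathcal F_{1-\lambda^*}$ has risk at most $n/q$.

With probability at least $1-n^2/q$, the first coordinates are distinct. Given this event, the sample is independent of $\lambda^*$. So any rule selects $\lambda^*$ with probability $\frac12$, and then deploys a model of risk $1-n/q$. Taking $q$ large proves the claim. ∎

### A.5 Comparison with bound (1)

Take $m+\mu=n$. Let $\mathcal B_1$ and $\mathcal B_2$ be the bounds in Theorems 3.1 and 3.2 of [20]. Let $\tilde g,\tilde f\in\mathcal F_{\hat\lambda}$ be the models before and after retraining, and put $a=\sqrt{\log(2L/\delta)/(2n)}$. The statements and proof in [20] give

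$$
\mathcal B_2\ge\mathcal B_1+8\beta\mathcal R_n(\mathcal F_{\hat\lambda})+4a-\bar{\mathcal I},\qquad \bar{\mathcal I}\le E_n(\tilde g)-E_n(\tilde f),
$$

and $\mathcal E(\tilde g)\le\mathcal B_1$ with probability at least $1-\delta$.

By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\delta$, both one-sided deviations of every class are at most $2\beta\mathcal R_n(\mathcal F_\lambda)+a$. On the intersection of these two events,

$$
\bar{\mathcal I}\le\mathcal B_1-\mathcal E_{\rm app}(\hat\lambda)+4\beta\mathcal R_n(\mathcal F_{\hat\lambda})+2a .
$$

Hence, with probability at least $1-2\delta$,

$$
\mathcal B_2\ge\min_\lambda\{\mathcal E_{\rm app}(\lambda)+2U_n(\lambda)\}+2a .
$$

On this event, the right side of (4), minimized over $\lambda$, is at most $\mathcal B_2+\rho_{\rm in}$, apart from the constant multiplying $a$.
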